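\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assume}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ps}{\psi_\star}
\allowdisplaybreaks

\begin{document}
\title{Faster Rates for Generative Modeling via Parabolic Monge-Amp\`ere PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We improve the guarantees of Deb and Liang for the forward discretization of the parabolic Monge-Amp\`ere PDE. Under their hypotheses on the iterates and a moment condition on the data, the regret drops from $O(T^{1/2})$ to $O(T^{1/3})$. For a strongly log-concave reference and any sub-Gaussian target, logarithmic regret holds with no upper bound on the Hessians of the iterates. If the gradients are bounded in $L^4$ instead of $L^2$, the last iterate rate improves from $O(T^{-1}\log T)$ to $O(T^{-2}\log^3T)$. The proofs use a new Evolution Variational Inequality on the space of potentials, and a comparison of Bregman and KL divergences that requires no regularity of the Brenier maps. The same tools give bounded regret and geometric convergence for the backward discretization, with no hypothesis on its iterates.
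\end{abstract}

\section{Introduction}

A generative model that learns the Brenier map from a simple reference $\nu=e^{-g}$ to a target $\mu=e^{-f}$ produces each new sample with one function evaluation. Deb and Liang \cite{DL} proposed to learn this map by the iteration
\begin{equation}\label{eq:fwd}
\psi_{k+1}=\psi_k+\eta_kh_k,\qquad h_k:=-f\circ\nabla\psi_k+g+\log\det\nabla^2\psi_k .
\end{equation}
This is the forward Euler scheme for the parabolic Monge-Amp\`ere PDE, a scaling limit of the Sinkhorn algorithm \cite{Be,DKPS}. The laws $\rho_k=\nabla\psi_k\#\nu$ are assessed by the regret $\sum_{k\le T}KL(\rho_k|\mu)$, and by the Bregman divergence $B_G(\mu|\rho_T)$ of $G=\frac12W_2^2(\cdot,\nu)$.

The analysis in \cite{DL} assumes that the iterates are uniformly strongly convex and that the fields $\nabla h_k$ are bounded in $L^2$. This gives regret $O(T^{1/2})$ \cite[Theorem 4.2]{DL}. If also $\nu$ is strongly log-concave and $\nabla^2\psi_k\preceq MI$ for all $k$, the regret is $O(\log T)$ and $B_G(\mu|\rho_T)=O(T^{-1}\log T)$ \cite[Theorems 4.3 and 4.4]{DL}. To our knowledge these are the best available bounds for \eqref{eq:fwd}. We strengthen all three, changing only the step-sizes in the algorithm.

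\begin{itemize}
\item[(i)] \emph{Smaller regret.} For a general reference the regret is $O(T^{1/3})$, provided $\mu$ has twelve moments and $\psi_0\in L^2(\nu)$. The hypotheses on the iterates are unchanged (Theorem~\ref{thm:third}).
\item[(ii)] \emph{No smoothness.} For a strongly log-concave reference and a sub-Gaussian target, the bound $M$ is unnecessary. One step-size schedule gives both regret $O(\log T)$ and last iterate rate $O(T^{-1})$ (Theorem~\ref{thm:log}). For Gaussian mixtures, the constant replacing $M$ is linear in the separation of the modes, while $M$ can be exponential in its square.
\item[(iii)] \emph{Faster last iterate.} If moreover $\nabla h_k$ is bounded in $L^4$ and $\psi_0$ grows at most quadratically, then $B_G(\mu|\rho_T)=O(T^{-2}\log^3T)$ (Theorem~\ref{thm:last}).
\end{itemize}
These results, like those of \cite{DL}, are conditional on the convexity and gradient bounds. For the backward Euler scheme we remove these as well (Theorem~\ref{thm:bwd}).

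The main idea is a second Lyapunov function. In \cite{DL}, the divergence $B_G$ decreases at a speed given by KL. We show that $B_G$ in turn bounds from below the speed of decrease of
\begin{equation}\label{eq:E}
\cE(\psi|\chi):=\int(\psi-\chi)_+^2\dd\nu+\int(\psi^*-\chi^*)_+^2\dd\mu ,
\end{equation}
when $\chi$ is the optimal potential. The positive parts matter. The update $h_k$ is a log density-ratio, and the inequality $\log s\le s-1$ linearizes it only against a nonnegative weight. The negative part of $\psi-\chi$ is therefore handled through the conjugates.

\subsection{Organization}
Section~\ref{sec:pde} fixes the hypotheses. Section~\ref{sec:breg} presents our inequalities for the Bregman divergence. Section~\ref{sec:reg} contains the Evolution Variational Inequality (EVI) and the convergence theorems. All proofs except that of the EVI are in the Appendix.

\subsection{Notations}
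We identify measures with their densities. Both $\mu$ and $\nu$ are probability densities on $\R^d$ with finite second moments, and $g:\R^d\to\R$ is continuous. Calling $g$ $\lambda$-strongly convex means that $g\in\mathcal C^2$ and $\nabla^2g\succeq\lambda I$ with $\lambda>0$. We call $\mu$ sub-Gaussian if $\int e^{\epsilon|x|^2}\dd\mu<\infty$ for some $\epsilon>0$. We write $s_\pm=\max\{\pm s,0\}$, and $\bar\Phi$ for the standard normal tail function.

A \emph{potential} is a convex $\psi:\R^d\to\R$ with $\psi\in L^1(\nu)$ whose conjugate $\psi^*$ is in $L^1(\mu)$. We put
\[
\rho_\psi:=\nabla\psi\#\nu,\qquad \pi_\psi:=\nabla\psi^*\#\mu,\qquad J(\psi):=KL(\rho_\psi|\mu)+KL(\mu|\rho_\psi).
\]
If $\rho_\psi$ has a density, then $\nabla\psi$ and $\nabla\psi^*$ are mutually inverse, $\nu$-a.e.\ and $\rho_\psi$-a.e. Throughout, $\ps$ is a Brenier potential from $\nu$ to $\mu$, $Y\sim\nu$, and $X=\nabla\ps(Y)$. We define
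\begin{equation}\label{eq:B}
B(\psi):=\E[\psi(Y)+\psi^*(X)-\langle X,Y\rangle]=\int(\psi-\ps)\dd\nu+\int(\psi^*-\ps^*)\dd\mu .
\end{equation}
This is $B_G(\mu|\rho_\psi)$; see \cite[Appendix B]{DL}. The nonnegative variable inside the expectation is called the \emph{Fenchel gap}. A finite convex function is a potential exactly when its gap is integrable. Along an iteration we abbreviate to $\rho_k,\pi_k,J_k,B_k$.

\section{Parabolic Monge-Amp\`ere PDE}\label{sec:pde}

For a $\mathcal C^2$ strongly convex $\psi_k$, a change of variables gives
\begin{equation}\label{eq:cov}
\pi_k=e^{h_k}\nu,\qquad \rho_k=e^{\ell_k}\mu,\qquad\text{where }\ell_k:=-h_k\circ\nabla\psi_k^* .
\end{equation}
We work under the hypotheses of \cite[Theorem 4.2]{DL}, taking the target $\mu$ as comparator. The regret against any other comparator is smaller.

\begin{assume}\label{as:it}
The sequence $\{\psi_k\}_{k\ge0}\subset\mathcal C^2$ satisfies \eqref{eq:fwd}, and $\psi_0\in L^1(\nu)$. With $\bxi_k:=-\nabla h_k$, there are $m,A>0$ such that $\nabla^2\psi_k\succeq mI$ and $\int|\bxi_k|^2\dd\pi_k\le A$ for all $k$. We write $\Lambda:=A/(2m)$.
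\end{assume}

The second inequality below is the EVI of \cite[Section 4.2]{DL} for this comparator. We also need the pointwise estimate behind it.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:it}, every $\psi_k$ is a potential. With $r_k:=\frac{\eta_k^2}{2m}|\bxi_k\circ\nabla\psi_k^*|^2$, we have $\int r_k\dd\mu\le\Lambda\eta_k^2$ and
\begin{align}
\psi_{k+1}^*&\le\psi_k^*+\eta_k\ell_k+r_k,\label{eq:dual}\\
\eta_kJ_k&\le B_k-B_{k+1}+\Lambda\eta_k^2 .\label{eq:step}
\end{align}
\end{lemma}

\section{Inequalities for the Bregman Divergence}\label{sec:breg}

The results of this section do not refer to any algorithm. They are proved in Appendix~\ref{app:breg}.

\subsection{A One-Sided Subgradient Inequality}
Convexity of $B$ gives $\int(\psi-\chi)\dd(\pi_\psi-\nu)\le B(\chi)-B(\psi)$. The following variant tests only against nonnegative functions.

\begin{lemma}\label{lem:one}
For any potentials $\psi,\chi$,
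\[
\int(\psi-\chi)_+\dd(\pi_\psi-\nu)+\int(\psi^*-\chi^*)_+\dd(\rho_\psi-\mu)\le B(\chi)-B(\psi).
\]
\end{lemma}

\subsection{Bregman and KL without Smoothness}
Let $\kappa(\mu)\in[0,\infty]$ be the least constant such that $B(\psi)\le\kappa(\mu)J(\psi)$ for \emph{every} potential $\psi$. We bound it under a condition on $(\nu,\mu)$ alone.

\begin{assume}\label{as:tar}
The function $g$ is $\lambda$-strongly convex, and $\nabla\ps=\bF_1+\bF_2$ a.e., where $\bF_1$ is $M_\star$-Lipschitz and $\int e^{|\bF_2|^2/\sigma^2}\dd\nu\le2$ for some $\sigma>0$. We write $\kappa_0:=\max\{M_\star/\lambda,\ \sigma/\sqrt\lambda\}$.
\end{assume}

Every sub-Gaussian target admits such a decomposition, with $\bF_1=0$. Its support may be disconnected and its Brenier map discontinuous.

\begin{lemma}[Clipped Poincar\'e inequality]\label{lem:clip}
Under Assumption~\ref{as:tar}, for every potential $\psi$ and every $L\ge3\kappa_0$,
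\[
\min_{c\in\R}\int\min\{|\psi-\ps-c|,L\}^2\dd\nu\le4L\,B(\psi).
\]
\end{lemma}

\begin{thm}\label{thm:rel}
Under Assumption~\ref{as:tar}, $\kappa(\mu)\le C_0\kappa_0$ for a universal constant $C_0\le23000$. If $\bF_2=0$, then $\kappa(\mu)\le M_\star/\lambda$.
\end{thm}

We have not optimized $C_0$. The next result shows that the bound has the right order for mixtures, and that no weaker tail condition suffices.

\begin{prop}\label{prop:ex}
Let $\nu=N(0,I)$.
\begin{itemize}
\item[(i)] If $\mu$ is a mixture of laws $N(b,s^2I)$ with $|b|\le R$, then $\kappa(\mu)\le4C_0\max\{R,s\}$ in every dimension.
\item[(ii)] If $d=1$ and $\mu=\frac12N(-R,s^2)+\frac12N(R,s^2)$, then $\kappa(\mu)\ge\frac13\max\{R,s\}$, while $\ps''(0)=se^{R^2/(2s^2)}$.
\item[(iii)] If $d=1$ and $\omega\ge0$ is nondecreasing with $\omega(t)=o(t^2)$ as $t\to\infty$, there is a target with $\int e^{\omega(|x|)}\dd\mu<\infty$ and $\kappa(\mu)=\infty$.
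\end{itemize}
\end{prop}

\begin{remark}
In \cite[Section 3.2]{DL} it is shown that $B(\psi)\le(M/\lambda)KL(\mu|\rho_\psi)$ when $\nabla^2\psi\preceq MI$. Theorem~\ref{thm:rel} asks nothing of $\psi$, but it uses both directions of KL. Both are available in \eqref{eq:step}.

Lemma~\ref{lem:clip} is related to the strong convexity estimates for the Kantorovich functional of Delalande and M\'erigot \cite{DM} and Letrouit and M\'erigot \cite{LMe}. Such estimates were applied to the Sinkhorn algorithm in \cite{CDV}. Recently, Letrouit and Manole \cite{LMa} and Ruan \cite{Ru} proved $\mathrm{Var}_\nu(\psi-\ps)\le W_2^2(\rho_\psi,\mu)/\lambda$. Our argument needs $B(\psi)$ on the right, which accounts for the clipping.
\end{remark}

\section{Regret and Convergence Analysis}\label{sec:reg}

\subsection{An Evolution Variational Inequality for Potentials}

Recall $\cE$ from \eqref{eq:E} and $r_k$ from Lemma~\ref{lem:step}.

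\begin{lemma}\label{lem:evi}
Under Assumption~\ref{as:it}, for every potential $\chi$,
\[
\int(\psi_{k+1}-\chi)_+^2\dd\nu+\int(\psi_{k+1}^*-\chi^*-r_k)_+^2\dd\mu
\le\cE(\psi_k|\chi)-2\eta_k\big(B_{k+1}-B(\chi)\big)+2\Lambda\eta_k^3 .
\]
\end{lemma}

\begin{proof}
For $t\in\R$, let $\tilde t=t$ if $t\ge0$ and $\tilde t=e^t-1$ otherwise. Then $t\le\tilde t\le e^t-1$ and $\tilde t^{\,2}\le t(e^t-1)$. Hence, for $s\in\R$ and $\eta>0$,
\begin{equation}\label{eq:scalar}
(s+\eta t)_+^2\le(s_++\eta\tilde t)^2\le s_+^2+2\eta s_+(e^t-1)+\eta^2t(e^t-1).
\end{equation}
Put $u=\psi_k-\chi$ and $w=\psi_k^*-\chi^*$. By \eqref{eq:fwd} and \eqref{eq:dual}, the left side of the lemma is at most
\[
\int(u+\eta_kh_k)_+^2\dd\nu+\int(w+\eta_k\ell_k)_+^2\dd\mu .
\]
By \eqref{eq:cov}, $\int h_k(e^{h_k}-1)\dd\nu=\int\ell_k(e^{\ell_k}-1)\dd\mu=J_k$. So \eqref{eq:scalar} bounds the last display by
\[
\cE(\psi_k|\chi)+2\eta_k\Big[\int u_+\dd(\pi_k-\nu)+\int w_+\dd(\rho_k-\mu)\Big]+2\eta_k^2J_k .
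\]
The bracket is at most $B(\chi)-B_k$ by Lemma~\ref{lem:one}. Applying \eqref{eq:step} to the last term finishes the proof.
\end{proof}

\subsection{Regret Bounds and the Last Iterate}

We state three theorems in order of increasing hypotheses, and prove them in Appendix~\ref{app:reg}. Since $KL(\rho_k|\mu)\le J_k$, a bound on $\sum_kJ_k$ is a regret bound. The first result uses no log-concavity or functional inequality for either measure.

\begin{thm}\label{thm:third}
Suppose Assumption~\ref{as:it} holds with $\eta_k=\eta(k+1)^{-2/3}$ for some $\eta>0$. If $\int|x|^{12}\dd\mu<\infty$ and $\psi_0\in L^2(\nu)$, then for all $T\ge1$,
\[
\sum_{k=0}^TJ_k\le C\,T^{1/3},
\]
where $C$ depends only on $\mu,\nu,\psi_0,m,A,\eta$.
\end{thm}

The second result applies, by Theorem~\ref{thm:rel}, to every sub-Gaussian target when the reference is strongly log-concave.

\begin{thm}\label{thm:log}
Let $\kappa(\mu)\le K<\infty$ with $K>0$. Suppose Assumption~\ref{as:it} holds with $\eta_k=2K/(k+k_0)$ for some $k_0\ge2$. Then for all $T\ge1$,
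\[
\sum_{k=0}^TJ_k\le\frac{k_0B_0}{K}+\frac{2KA}{m}\log(T+2),\qquad
B_T\le\frac{k_0^2B_0}{T^2}+\frac{2K^2A}{mT}.
\]
\end{thm}

The third result doubles the exponent in the last iterate rate.

\begin{thm}\label{thm:last}
Let $g$ be $\lambda$-strongly convex. Suppose Assumption~\ref{as:it} holds with the stronger gradient bound $\int|\bxi_k|^4\dd\pi_k\le A^2$. Suppose that, for some $\beta>0$,
\[
\int e^{2\beta\psi_0}\dd\nu+\int e^{\beta|x|^2/m}\dd\mu<\infty,\qquad
\eta_k=\min\Big\{\eta,\ \frac{c_1\log(k+2)}{k+2}\Big\},
\]
where $0<\eta\le1/\beta$ and $c_1\ge448/\beta$. Then for all $T\ge2$,
\[
B_T\le C\,\frac{\log^3T}{T^2},\qquad KL(\mu|\rho_T)\le C\,\frac{\log^{3/2}T}{T},
\]
where $C$ depends only on $\mu,\nu,\psi_0,m,A,\beta,\eta,c_1$.
\end{thm}

A suitable $\beta$ exists whenever $\mu$ is sub-Gaussian and $\psi_0$ grows at most quadratically.

\begin{remark}
The conditions on $\mu$ and $\psi_0$ in the last two theorems follow from the smoothness hypothesis that they replace. Suppose $g$ is $\lambda$-strongly convex and $\nabla^2\psi_k\preceq MI$ for all $k$. Our steps satisfy $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, so $\liminf J_k=0$ by \eqref{eq:step}. By the Arzel\`a-Ascoli theorem and uniqueness of the Brenier map, $\nabla\ps$ is $M$-Lipschitz. Thus $\mu$ is sub-Gaussian and $\kappa(\mu)\le M/\lambda$. Proposition~\ref{prop:ex} shows that $\kappa(\mu)$ can be exponentially smaller than any such $M$.
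\end{remark}

\subsection{Unconditional Bounds for the Backward Scheme}

Replacing $h_k$ by $h_{k+1}$ in \eqref{eq:fwd} gives the backward scheme. In view of \eqref{eq:cov}, we define it, for a constant step $\eta$, by asking for a potential $\psi_{k+1}$ with
\begin{equation}\label{eq:bwd}
\pi_{k+1}=e^{(\psi_{k+1}-\psi_k)/\eta}\,\nu .
\end{equation}

\begin{thm}\label{thm:bwd}
For every potential $\psi_0$ and every $\eta>0$, exactly one sequence of potentials satisfies \eqref{eq:bwd}. It obeys
\begin{equation}\label{eq:sand}
\eta J_{k+1}\le B_k-B_{k+1}\le\eta J_k .
\end{equation}
Moreover, for all $T\ge1$,
\[
\sum_{k\ge1}J_k\le\frac{B_0}{\eta},\qquad
J_{2T}\le\frac{\cE(\psi_0|\ps)}{2\eta^2T^2},\qquad
\eta J_{T+1}\le B_T\le\Big(1+\frac{\eta}{\kappa(\mu)}\Big)^{-T}B_0 .
\]
\end{thm}

\begin{remark}
Exponential convergence of the continuous flow was studied for smooth positive densities on the torus in \cite{Be}, and under a log-Sobolev inequality and Hessian bounds along the flow in \cite{DKPS}. An implicit scheme for a different flow of Brenier maps, with a log-concave target, is analyzed in \cite{DLV}. For the Sinkhorn algorithm, Ghosal and Nutz \cite{GN} proved an $O(T^{-2})$ rate for the marginal entropies, which is a counterpart of the middle bound. Each step of \eqref{eq:bwd} is an entropy-transport problem in the sense of \cite{LMS}, so it costs more than a forward step.
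\end{remark}

\section*{Discussion and Future work}

We have obtained faster rates for the parabolic Monge-Amp\`ere iteration and removed its smoothness hypothesis. Three questions remain open.
\begin{enumerate}
\item \textbf{Stability of the forward scheme.} Assumption~\ref{as:it} and its $L^4$ version hold in the Gaussian example of \cite[Section 2.1]{DL} for small steps. Neither \cite{DL} nor this paper verifies them for general targets.
\item \textbf{Optimal exponents.} We prove no lower bounds matching Theorems~\ref{thm:third} and \ref{thm:last}. We also do not know whether the $L^4$ bound in the latter is necessary.
\item \textbf{Learning error.} It would be useful to carry the error of a learned density-ratio through Lemma~\ref{lem:evi} and derive sample complexity bounds.
\end{enumerate}

\appendix
\section*{Appendix}
Appendices~\ref{app:pde}, \ref{app:breg} and \ref{app:reg} treat Sections~\ref{sec:pde}, \ref{sec:breg} and \ref{sec:reg} in turn. We repeatedly use the Fenchel-Young inequality in the form
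\begin{equation}\label{eq:FY}
(\psi-\chi)(y)+(\psi^*-\chi^*)(x)\le0\qquad\text{whenever }x\in\partial\psi(y),
\end{equation}
and the entropy inequality for probability measures $\alpha,\gamma$,
\begin{equation}\label{eq:DV}
\int\phi\dd\alpha\le KL(\alpha|\gamma)+\log\int e^\phi\dd\gamma\le KL(\alpha|\gamma)+\int(e^\phi-1)\dd\gamma .
\end{equation}

\section{Proofs for Section~\ref{sec:pde}}\label{app:pde}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have $\psi_{k+1}\le\psi_k+\eta_ke^{h_k}$ and $\int e^{h_k}\dd\nu=1$. Convex functions have affine minorants, so $\psi_k\in L^1(\nu)$ by induction. Also $\psi_k^*$ grows at most quadratically, so $\psi_k$ is a potential. The bound on $\int r_k\dd\mu$ is the definition of $\Lambda$.

Let $z=\nabla\psi_k^*(x)$. Then $x-\nabla\psi_{k+1}(z)=\eta_k\bxi_k(z)$, and strong convexity of $\psi_{k+1}$ gives
\[
\psi_{k+1}^*(x)\le\langle x,z\rangle-\psi_{k+1}(z)+\frac{|x-\nabla\psi_{k+1}(z)|^2}{2m}=\psi_k^*(x)-\eta_kh_k(z)+r_k(x).
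\]
This is \eqref{eq:dual}. Integrate it against $\mu$, integrate \eqref{eq:fwd} against $\nu$, and add. Since $\int\ell_k\dd\mu=-KL(\mu|\rho_k)$ and $\int h_k\dd\nu=-KL(\rho_k|\mu)$, we get \eqref{eq:step}.
\end{proof}

\section{Proofs for Section~\ref{sec:breg}}\label{app:breg}

We need one auxiliary lemma, proved at the end of this section. Its second assertion is a known form of Talagrand's inequality; see \cite{Ko} and \cite[Appendix B]{DL}. We include a proof because our potentials are not smooth.

\begin{lemma}\label{lem:tal}
Let $g$ be $\lambda$-strongly convex, and let $\psi,\chi$ be potentials such that $\alpha=\rho_\psi$ and $\gamma=\rho_\chi$ have densities. For $0<t<1$,
\[
\int_{\{\alpha\gamma>0\}}\alpha^{1-t}\gamma^t\exp\Big(\frac{\lambda t(1-t)}2|\nabla\psi^*-\nabla\chi^*|^2\Big)\dd x\le1 .
\]
If $KL(\alpha|\gamma)<\infty$, then $\int|\nabla\psi^*-\nabla\chi^*|^2\dd\alpha\le\frac2\lambda KL(\alpha|\gamma)$.
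\end{lemma}

Write $\|\cdot\|$ for the $L^2(\nu)$ norm, with the Hilbert-Schmidt norm on matrices. When $\nabla^2g\succeq I$, the following facts are standard \cite{BGL,BL}.
\begin{itemize}
\item[(F1)] The log-Sobolev inequality $\mathrm{Ent}_\nu(\phi^2)\le2\|\nabla\phi\|^2$ holds.
\item[(F2)] If $S$ is closed and $\nu(S^c)\le\bar\Phi(a)$, then $\nu(\mathrm{dist}(\cdot,S)>t)\le\bar\Phi(a+t)$ for all $t\ge0$.
\item[(F3)] Let $g$ be smooth. Let $q$ be smooth and constant outside a compact set, with $\int q\dd\nu=0$. Then there is a smooth bounded field $\bV$ with $-\mathrm{div}(\nu\bV)=q\nu$ and $\|\bV\|^2+\|\nabla\bV\|^2\le\|q\|^2$.
\end{itemize}
In (F3), $\bV=\nabla\int_0^\infty P_tq\dd t$, where $P_t$ is the semigroup of $\Delta-\nabla g\cdot\nabla$. Boundedness follows from $|\nabla P_tq|\le e^{-t}\sup|\nabla q|$, and the norm bound is the integrated Bochner formula.

\subsection{Proof of Main Results}

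\begin{proof}[Proof of Lemma~\ref{lem:one}]
Put $u=\psi-\chi$ and $w=\psi^*-\chi^*$. By \eqref{eq:FY}, $u_+(y)\le w_-(x)$ and $w_+(x)\le u_-(y)$ whenever $x\in\partial\psi(y)$. Hence $\int u_+\dd\pi_\psi\le\int w_-\dd\mu$ and $\int w_+\dd\rho_\psi\le\int u_-\dd\nu$. The left side of the lemma is therefore at most $-\int u\dd\nu-\int w\dd\mu=B(\chi)-B(\psi)$.
\end{proof}

In the next two proofs, we replace $Y$ by $\sqrt\lambda Y$ and each potential $\psi$ by $\kappa_0^{-1}\psi(\cdot/\sqrt\lambda)$. This divides $B$ by $\kappa_0$ and preserves $J$. We may thus assume that
\[
\lambda=\kappa_0=1,\qquad\bF_1\text{ is $1$-Lipschitz},\qquad\int e^{|\bF_2|^2}\dd\nu\le2 .
\]
We write $u=\psi-\ps$ and $\tau(s)=\max\{-L,\min\{s,L\}\}$.

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
In Steps 1 and 2 we assume that $g$ is smooth, and we use only $\int e^{|\bF_2|^2}\dd\nu\le3$.

\emph{Step 1: a coupling with small Bregman cost.} Take $q$ and $\bV$ as in (F3), with $|q|\le1/2$. Following Moser \cite{Mo}, solve
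\[
\dot Y_t=\frac{\bV(Y_t)}{1+tq(Y_t)},\qquad Y_0=Y,\qquad 0\le t\le1 .
\]
The field is smooth and bounded, so the flow maps are diffeomorphisms. By the continuity equation, $Y_t\sim(1+tq)\nu$. By Fubini's theorem, almost surely $\ps$ is differentiable at $Y_t$ for a.e.\ $t$. Since $\ps$ is locally Lipschitz,
\[
D:=\ps(Y_1)-\ps(Y)-\langle X,Y_1-Y\rangle=\sum_{i=1}^2\int_0^1\langle\bF_i(Y_t)-\bF_i(Y),\dot Y_t\rangle\dd t .
\]
The term $i=1$ is at most $\frac12(\int_0^1|\dot Y_t|\dd t)^2$. As $\E|\dot Y_t|^2\le2\|\bV\|^2$, its mean is at most $\|q\|^2$.

For $i=2$ we move the increment from $\bF_2$ to $\bV$. From the law of $Y_t$,
\[
\E\langle\bF_2(Y_t),\dot Y_t\rangle=\int\langle\bF_2,\bV\rangle\dd\nu=\E\langle\bF_2(Y),\bV(Y)\rangle .
\]
So the mean of this term is $\int_0^1\E\langle\bF_2(Y),\bV(Y)-\dot Y_t\rangle\dd t$. Moreover,
\[
|\bV(Y)-\dot Y_t|\le t|q(Y_t)||\dot Y_t|+\int_0^t|\nabla\bV(Y_s)||\dot Y_s|\dd s .
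\]
Put $N_s=s|q|+(1-s)|\nabla\bV|$, and define the function $H_s$ by $H_s(Y_s)=|\bF_2(Y)|$. The mean is then at most
\[
\int_0^1\!\!\int N_sH_s|\bV|\dd\nu\dd s .
\]
We have $\|N_s\|\le\|q\|$ and $\int e^{H_s^2}\dd\nu\le2\E e^{H_s(Y_s)^2}\le6$. By \eqref{eq:DV} and (F1),
\[
\int H_s^2|\bV|^2\dd\nu\le\mathrm{Ent}_\nu(|\bV|^2)+\|\bV\|^2\log6\le2\|\nabla\bV\|^2+2\|\bV\|^2\le2\|q\|^2 .
\]
The Cauchy-Schwarz inequality now gives $\E D\le(1+\sqrt2)\|q\|^2\le3\|q\|^2$.

\emph{Step 2: duality.} Since $\psi^*(X)\ge\langle X,Y_1\rangle-\psi(Y_1)$, the Fenchel gap is at least $u(Y)-u(Y_1)-D$. Hence
\[
B(\psi)\ge-\int uq\dd\nu-3\|q\|^2 .
\]
By dominated convergence this extends to all measurable $q$ with mean zero and $|q|\le1/2$. Choose $c$ with $\int\tau(u-c)\dd\nu=0$, and take $q=-\tau(u-c)/(2L)$. As $s\tau(s)\ge\tau(s)^2$ and $L\ge3$,
\[
B(\psi)\ge\Big(\frac1{2L}-\frac3{4L^2}\Big)\|\tau(u-c)\|^2\ge\frac{\|\tau(u-c)\|^2}{4L}.
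\]

\emph{Step 3: general $g$.} Every convex function on $\R^d$ is a uniform limit of smooth convex functions \cite{Az}. Applied to $g-|y|^2/2$, this gives smooth $1$-strongly log-concave references $\nu_n$ with $\nu_n/\nu\to1$ uniformly. Use Steps 1 and 2 for $\nu_n$, with the same $\psi$ and $\ps$. Both sides of the inequality are integrals of nonnegative functions of $y$, so it passes to the limit with an infimum over $c$. The infimum is attained, because the integral is continuous in $c$ and tends to its supremum $L^2$ as $|c|\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
Write $B=B(\psi)$ and $\delta=J(\psi)$. If $\delta=0$, then $\psi-\ps$ is constant and $B=0$. So assume $0<\delta<\infty$, in which case $\rho_\psi$ and $\mu$ are equivalent. Put
\[
Z=\nabla\psi^*(X),\qquad Y'=\nabla\ps^*(\nabla\psi(Y)),
\]
so that $\nabla\psi(Y)=\nabla\ps(Y')$. By data processing, the laws of $Z$ and $Y'$ have KL divergence at most $\delta$ from $\nu$. By Lemma~\ref{lem:tal},
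\begin{equation}\label{eq:close}
\E|Y-Z|^2\le2KL(\mu|\rho_\psi),\qquad\E|Y-Y'|^2\le2KL(\rho_\psi|\mu).
\end{equation}
The Fenchel gap equals $\psi(Y)-\psi(Z)-\langle X,Y-Z\rangle$. Convexity of $\psi$ and of $\ps$ give, respectively,
\begin{equation}\label{eq:two}
B\le\E\langle\nabla\ps(Y')-\nabla\ps(Y),Y-Z\rangle,\qquad B\le\E[u(Y)-u(Z)].
\end{equation}
If $\bF_2=0$, the first bound and \eqref{eq:close} give $B\le\mathrm{Lip}(\bF_1)\delta$. After rescaling, this is the second assertion.

In general, set $L=704$ and $p=8B/L+6\delta$. It suffices to show that
\begin{equation}\label{eq:goal}
B\le16L\delta+B/4+22(p+\delta).
\end{equation}
Indeed $22p=B/4+132\delta$, so \eqref{eq:goal} yields $B\le22836\,\delta$.

If $p\ge1/8$, the first bound in \eqref{eq:two}, together with \eqref{eq:close} and \eqref{eq:DV}, gives
\[
B\le\sqrt{2\delta}\,\big(\sqrt{2\delta}+\sqrt{1+\delta}+1\big)\le1+5\delta\le8p+5\delta .
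\]
So assume $p<1/8$. By Lemma~\ref{lem:clip}, we may add a constant to $\psi$ so that $\|\tau(u)\|^2\le4LB$. The second bound in \eqref{eq:two} gives
\begin{equation}\label{eq:split}
B\le\E[\tau(u(Y))-\tau(u(Z))]+\E(u(Y)-L)_++\E(-u(Z)-L)_+ .
\end{equation}

\emph{Step 1: the clipped term.} Apply \eqref{eq:DV} to the law of $Z$ with $\phi=-\tau(u)/(16L)$, and use $e^\phi-1\le\phi+\phi^2$. The first term in \eqref{eq:split} is at most $16L\delta+\|\tau(u)\|^2/(16L)\le16L\delta+B/4$.

\emph{Step 2: a good set.} Define $a>1$ by $\bar\Phi(a)=p$. The bound $\bar\Phi(a)\ge e^{-a^2/2}/(2a\sqrt{2\pi})\ge e^{-5a^2/2}$ shows that $2e^{-9a^2}\le p/6$. Put $\Xi=(|\bF_2|-3a)_+$. On $\{\Xi>0\}$ we have $\Xi^2\le|\bF_2|^2-9a^2$. Hence both $\nu(\Xi>0)$ and $\int(e^{\Xi^2}-1)\dd\nu$ are at most $p/6$. By \eqref{eq:DV},
\[
\E\,\Xi(Z)^2\le p+\delta,\qquad\E\,\Xi(Y')^2\le p+\delta,\qquad\mathbb P(\Xi(Y')>0)\le\delta+p/3 .
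\]
Also, since $\nabla\psi(Y)=\bF_1(Y')+\bF_2(Y')$,
\begin{equation}\label{eq:grad}
|\nabla\psi(Y)-\bF_1(Y)|\le|Y-Y'|+3a+\Xi(Y').
\end{equation}
Let $S$ be the closed set of all $y$ such that
\[
|u(y)|\le L,\qquad\mathrm{dist}(\bF_1(y),\partial\ps(y))\le3a,\qquad\mathrm{dist}(\bF_1(y),\partial\psi(y))\le4a .
\]
By \eqref{eq:close}, $\mathbb P(|Y-Y'|>1)\le2\delta$. Therefore $\nu(S^c)\le4B/L+p/6+(3\delta+p/3)=p$.

Put $\varrho=\mathrm{dist}(\cdot,S)$ and $Q=a\varrho+\varrho^2/2$. By (F2) and $\bar\Phi(a+t)\le pe^{-at-t^2/2}$, we have $\nu(Q>s)\le pe^{-s}$ for $s\ge0$. Thus $\E Q(Y)\le p$ and $\int(e^{Q/2}-1)\dd\nu\le p$. By \eqref{eq:DV}, $\E Q(Z)\le2(p+\delta)$.

\emph{Step 3: the tails.} Let $y$ be a point of $S$ nearest to $Y$, and take $x\in\partial\ps(y)$ within $3a$ of $\bF_1(y)$. By convexity and \eqref{eq:grad},
\begin{align*}
u(Y)-L\le u(Y)-u(y)&\le\langle\nabla\psi(Y)-x,Y-y\rangle\\
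&\le\varrho(Y)\big(|Y-Y'|+\Xi(Y')+6a+\varrho(Y)\big)\\
&\le6Q(Y)+\tfrac12|Y-Y'|^2+\tfrac12\Xi(Y')^2 .
\end{align*}
Hence $\E(u(Y)-L)_+\le7(p+\delta)$. Next let $y$ be a point of $S$ nearest to $Z$, and take $x\in\partial\psi(y)$ within $4a$ of $\bF_1(y)$. In the same way,
\[
-u(Z)-L\le\langle\nabla\ps(Z)-x,Z-y\rangle\le\varrho(Z)\big(\Xi(Z)+7a+\varrho(Z)\big)\le7Q(Z)+\tfrac12\Xi(Z)^2 .
\]
Hence $\E(-u(Z)-L)_+\le15(p+\delta)$. Inserting the three bounds in \eqref{eq:split} proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
\emph{Part (i).} Take $\bF_1(y)=sy$ and $\gamma=N(0,s^2I)$. Then $|\bF_2(Y)|/s=|X/s-\nabla\ps^*(X)|$. By Lemma~\ref{lem:tal} with $t=1/2$ and the Cauchy-Schwarz inequality,
\[
\E e^{|\bF_2(Y)|^2/(16s^2)}\le\Big(\int(\mu/\gamma)^{3/2}\dd\gamma\Big)^{1/2}\le e^{3R^2/(16s^2)} .
\]
The last step holds because the integral is convex in $\mu$ and equals $e^{3|b|^2/(8s^2)}$ for $N(b,s^2I)$. By Jensen's inequality, Assumption~\ref{as:tar} holds with $\sigma=4\max\{R,s\}$.

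\emph{Part (ii).} By symmetry $\ps'(0)=0$, so $\ps''(0)=\nu(0)/\mu(0)=se^{R^2/(2s^2)}$. Comparing quantiles gives $|\ps'(y)-sy|\le R$, so $\psi=\ps(\cdot-\theta)$ is a potential. It has $\pi_\psi=N(\theta,1)$ and $J(\psi)=\theta^2$. By Gaussian integration by parts, as $\theta\to0$,
\[
B(\psi)=\E[\ps(Y-\theta)-\ps(Y)+\theta X]=\tfrac12\theta^2\E[XY]+o(\theta^2).
\]
The pair $(X,Y)$ maximizes correlation among couplings. Write a sample from $\mu$ as $R\epsilon+sG$, with a random sign $\epsilon$ and an independent standard Gaussian $G$. Coupling by $Y=G$, or by $\mathrm{sign}(Y)=\epsilon$, shows that $\E[XY]\ge\max\{s,R\sqrt{2/\pi}\}$.

\emph{Part (iii).} Choose increasing $a_n\ge n$ such that $\omega((1+n^2)y)\le y^2/4$ for all $y\ge a_n$. Let $\mu$ be the image of $\nu$ under
\[
\ps'(y)=y+\sum_{n\ge1}na_n\mathbf 1_{\{y>a_n\}} .
\]
It has a density. On $(a_n,a_{n+1}]$ we have $\ps'(y)\le(1+n^2)y\le y+y^3$. So $\mu$ has a second moment and $\int e^{\omega(|x|)}\dd\mu<\infty$.

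Fix $n$, and put $a=a_n$, $b=a-1/a$, $p=\bar\Phi(a)$ and $p'=\bar\Phi(b)$. The support of $\mu$ has a gap of length $na$, with mass $p$ to its right. Multiply $\mu$ by $p'/p$ to the right of this gap and by $(1-p')/(1-p)$ to the left. The Brenier potential $\psi$ of the resulting measure is a potential in our sense. Since $p'/p\to e$ as $n\to\infty$,
\[
J(\psi)=(p'-p)\log\frac{p'(1-p)}{p(1-p')}\sim(e-1)p .
\]
On $\{b<Y<a\}$, the Fenchel gap is at least $\psi(Y)-\psi(b)-X(Y-b)\ge na(Y-b)$. Hence $B(\psi)\ge n\nu(a)/(2a)\ge np/2$. Letting $n\to\infty$ gives $\kappa(\mu)=\infty$.
\end{proof}

\subsection{Proof of the Auxiliary Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tal}]
We follow the transport proof of the Pr\'ekopa-Leindler inequality. McCann's Jacobian equation \cite{Mc} states that $\alpha=e^{-g(\nabla\psi^*)}\det\nabla^2\psi^*$ holds $\alpha$-a.e., with the Alexandrov Hessian. The same holds for $\gamma$ and $\chi^*$. Let $S$ be the set where $\alpha\gamma>0$ and both equations hold, and put $\phi=(1-t)\psi^*+t\chi^*$.

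The Hessian of the convex function $\phi$ is positive definite on $S$, so $\nabla\phi$ is injective there. The area formula \cite[Section 5.5]{AGS} gives $\int_Se^{-g(\nabla\phi)}\det\nabla^2\phi\dd x\le1$. Strong convexity of $g$ and concavity of $\log\det$ yield the first claim. For the second, Jensen's inequality under $\alpha$ gives
\[
\frac{\lambda t(1-t)}2\int|\nabla\psi^*-\nabla\chi^*|^2\dd\alpha\le t\,KL(\alpha|\gamma).
\]
Divide by $t$ and let $t\to0$.
\end{proof}

\section{Proofs for Section~\ref{sec:reg}}\label{app:reg}

Write $u_k=\psi_k-\ps$, $w_k=\psi_k^*-\ps^*$ and $Z_k=\nabla\psi_k^*(X)$. The letter $C$ denotes positive constants that depend only on the data listed in the theorem being proved. Under Assumption~\ref{as:it}, strong convexity gives
\begin{equation}\label{eq:sc}
B_k=\E[\psi_k(Y)-\psi_k(Z_k)-\langle\nabla\psi_k(Z_k),Y-Z_k\rangle]\ge\tfrac m2\E|Y-Z_k|^2 .
\end{equation}
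If in addition $\sum\eta_k^2<\infty$, then for all $k$ and $x$,
\begin{equation}\label{eq:apriori}
B_k\le C,\qquad w_k(x)\le U(x):=|x|^2/m+C .
\end{equation}
The first bound follows by summing \eqref{eq:step}. For the second, \eqref{eq:dual} gives $\E\psi_k^*(X)\le C$, and \eqref{eq:sc} gives $\E|Z_k|^2\le C$. Since $\nabla\psi_k^*$ is $(1/m)$-Lipschitz,
\[
\psi_k^*(x)\le\E\Big[\psi_k^*(X)+\langle Z_k,x-X\rangle+\frac{|x-X|^2}{2m}\Big]\le\frac{|x|^2}{2m}+C(1+|x|).
\]
It remains to subtract an affine minorant of $\ps^*$.

\begin{proof}[Proof of Theorem~\ref{thm:third}]
Put $\cE_k=\cE(\psi_k|\ps)$. The moment assumption gives $U\in L^6(\mu)$. Since $\psi_0\in L^2(\nu)$ and $\ps$ has an affine minorant, $\cE_0<\infty$. By \eqref{eq:apriori},
\[
(w_{k+1})_+^2-(w_{k+1}-r_k)_+^2\le\min\{2Ur_k,U^2\}\le(2r_k)^{4/5}U^{6/5}.
\]
By H\"older's inequality, the right side has $\mu$-integral at most $(2\Lambda\eta_k^2)^{4/5}(\int U^6\dd\mu)^{1/5}$. So Lemma~\ref{lem:evi} with $\chi=\ps$ gives
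\[
\cE_{k+1}+2\eta_kB_{k+1}\le\cE_k+2\Lambda\eta_k^3+C\eta_k^{8/5}.
\]
The errors are $O((k+1)^{-16/15})$, hence summable. Therefore $\sum_{k\ge1}\eta_{k-1}B_k\le C$.

Now divide \eqref{eq:step} by $\eta_k$ and sum by parts. Since $\eta_k^{-1}-\eta_{k-1}^{-1}\le\eta^{-1}k^{-1/3}=\eta^{-2}k^{1/3}\eta_{k-1}$,
\[
\sum_{k=0}^TJ_k\le\frac{B_0}{\eta}+\frac{T^{1/3}}{\eta^2}\sum_{k=1}^T\eta_{k-1}B_k+\Lambda\sum_{k=0}^T\eta_k\le CT^{1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Write $n=k+k_0$. Combining \eqref{eq:step} with $B_k\le KJ_k$, applied first to half of $J_k$ and then to all of it, gives
\[
J_k\le\frac{(n-1)B_k-nB_{k+1}}{K}+\frac{4K\Lambda}{n},\qquad
n(n-1)B_{k+1}\le(n-1)(n-2)B_k+4K^2\Lambda .
\]
Both inequalities telescope. Sum the first over $k\le T$ and the second over $k<T$. Then use $\sum_{k\le T}(k+k_0)^{-1}\le\log(T+2)$ and $(T+k_0-1)(T+k_0-2)\ge T^2$.
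\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
By \eqref{eq:apriori}, it suffices to bound $B_T$ for large $T$. Put $\sd(\psi|\chi)=\inf_{c\in\R}\cE(\psi|\chi+c)^{1/2}$ and $\sd_k=\sd(\psi_k|\ps)$.

\emph{Step 1: the EVI modulo constants.} The $L^4$ bound gives $\|r_k\|_{L^2(\mu)}\le\Lambda\eta_k^2$. Apply Lemma~\ref{lem:evi} to $\chi+c$, use Minkowski's inequality, and take the infimum over $c$. Since $B(\chi+c)=B(\chi)$,
\[
\big(\sd(\psi_{k+1}|\chi)-\Lambda\eta_k^2\big)_+^2\le\sd(\psi_k|\chi)^2-2\eta_k(B_{k+1}-B(\chi))+2\Lambda\eta_k^3 .
\]
If $\sd(\psi_k|\chi)$ is finite, then so is $\sd(\psi_{k+1}|\chi)$. As $(s-t)_+^2\ge s^2-2st$ for $s,t\ge0$, we then have
\begin{equation}\label{eq:evi2}
\sd(\psi_{k+1}|\chi)^2+2\eta_k(B_{k+1}-B(\chi))\le\sd(\psi_k|\chi)^2+2\Lambda\eta_k^2\big(\sd(\psi_{k+1}|\chi)+\eta_k\big).
\end{equation}

\emph{Step 2: exponential moments.} By \eqref{eq:FY}, $u_k(Z_k)\le-w_k(X)\le u_k(Y)$. Hence $\int e^{\beta u_k}\dd\pi_k\le\int e^{\beta u_k}\dd\nu$. Since $\beta\eta_k\le1$, we have $e^{\beta\eta_kh_k}\le1-\beta\eta_k+\beta\eta_ke^{h_k}$. Therefore $\int e^{\beta u_k}\dd\nu$ is nonincreasing in $k$. It is finite for $k=0$ by the Cauchy-Schwarz inequality, because $\ps$ has an affine minorant and $\nu$ is sub-Gaussian. Together with \eqref{eq:apriori} and $\int u_k\dd\nu=B_k-\int w_k\dd\mu\ge-C$, this gives
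\begin{equation}\label{eq:exp}
\int e^{\beta u_k}\dd\nu+\int e^{\beta w_k}\dd\mu+\int|u_k|\dd\nu\le C .
\end{equation}
In particular $\sd_k\le C$.

\emph{Step 3: $B_k$ controls $\sd_k$.} We claim that, for all $k$ and all $L\ge C$,
\begin{equation}\label{eq:wp}
\sd_k^2\le14LB_k+Ce^{-\beta L/4}.
\end{equation}
Since $\mu$ is sub-Gaussian, Lemma~\ref{lem:clip} provides $c$ with $\int\min\{|u_k-c|,L\}^2\dd\nu\le4LB_k\le CL$. By \eqref{eq:exp}, $\nu(|u_k|\le C)\ge1/2$. These two facts force $|c|\le L/2$ once $L$ is large.

The Fenchel gap $\Gamma=u_k(Y)+w_k(X)\ge0$ has mean $B_k$, and
\[
\min\{(w_k(X)+c)_+,L\}^2\le2L\Gamma+2\min\{|u_k(Y)-c|,L\}^2 .
\]
So the sets $\{u_k-c\le L\}$ and $\{w_k+c\le L\}$ contribute at most $4LB_k$ and $10LB_k$ to the two integrals in $\cE(\psi_k|\ps+c)$. On $\{u_k-c>L\}$ we have $u_k>L/2$, and thus $(u_k-c)^2\le4u_k^2\le Ce^{-\beta L/4}e^{\beta u_k}$. The same holds for $w_k+c$, with $w_k$ in place of $u_k$. Now \eqref{eq:wp} follows from \eqref{eq:exp}.

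\emph{Step 4: a weighted sum.} Apply \eqref{eq:wp} at index $k+1$ with $L=(8/\beta)\log(k+2)$. For large $k$ we have $\eta_k\ge56L/(k+2)$, so
\[
\eta_kB_{k+1}\ge\frac{4\,\sd_{k+1}^2}{k+2}-Ck^{-3}.
\]
Also $2\Lambda\eta_k^2\sd_{k+1}\le\sd_{k+1}^2/(k+2)+(k+2)\Lambda^2\eta_k^4$. Hence \eqref{eq:evi2} with $\chi=\ps$ gives, for large $k$,
\[
\frac{k+5}{k+2}\,\sd_{k+1}^2+\eta_kB_{k+1}\le\sd_k^2+Ck^{-3}\log^4k .
\]
After multiplication by $(k+2)(k+3)(k+4)$ this telescopes, and we obtain
\begin{equation}\label{eq:avg}
\sum_{k<T}k^3\eta_kB_{k+1}\le CT\log^4T .
\end{equation}

\emph{Step 5: the last iterate.} We use an earlier iterate as comparator, an idea found in Shamir and Zhang \cite{SZ}. Choose $N$ with $T/4<2^N\le T/2$, and put
\[
b_n=\min\{B_k:\ T-2^n<k\le T\},\qquad0\le n\le N .
\]
Then $b_0=B_T$. For $T/2\le k\le T$ the steps lie in $[\bar\eta/3,\bar\eta]$, where $\bar\eta$ is of order $T^{-1}\log T$. So \eqref{eq:avg} gives $b_N\le CT^{-2}\log^3T$.

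Fix $n<N$, and let the index $j$ attain $b_{n+1}$. If $j>T-2^n$, then $b_n=b_{n+1}$. Otherwise, sum \eqref{eq:evi2} with $\chi=\psi_j$, starting from $\sd(\psi_j|\psi_j)=0$. With $D=\max_{j\le i\le T}\sd(\psi_i|\psi_j)<\infty$, we get, for $j\le i\le T$,
\[
\sd(\psi_i|\psi_j)^2+2\sum_{k=j}^{i-1}\eta_k(B_{k+1}-B_j)\le2^{n+2}\Lambda\bar\eta^2(D+\bar\eta).
\]
Every summand is nonnegative by the choice of $j$. Thus $D^2$ is at most the right side, which gives $D\le\bar\eta+2^{n+3}\Lambda\bar\eta^2$. Now take $i=T$ and keep only the last $2^n$ summands:
\[
b_n-b_{n+1}\le6\Lambda\bar\eta(D+\bar\eta)\le C\bar\eta^2(1+2^n\bar\eta).
\]
Summing over $n<N$ yields $B_T\le b_N+C\bar\eta^2(\log T+T\bar\eta)\le CT^{-2}\log^3T$.

\emph{Step 6: KL divergence.} For log-concave $\nu$, the HWI inequality \cite{OV} states that $KL(\pi|\nu)\le W_2(\pi,\nu)(\int|\nabla\log(\pi/\nu)|^2\dd\pi)^{1/2}$. By \eqref{eq:cov} and \eqref{eq:sc}, it gives $KL(\mu|\rho_T)=KL(\pi_T|\nu)\le(2AB_T/m)^{1/2}$.
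\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bwd}]
\emph{Existence.} Given a potential $\psi_k$, consider
\[
\mathcal F(\chi)=\int\chi^*\dd\mu+\eta\int e^{(\chi-\psi_k)/\eta}\dd\nu .
\]
On potentials, $\mathcal F(\chi)$ differs by a constant from $B(\chi)+\eta\int\Theta((\chi-\psi_k)/\eta)\dd\nu$, where $\Theta(s)=e^s-s\ge|s|$. So a minimizing sequence of potentials $\chi_n$ is bounded in $L^1(\nu)$. By convexity, a subsequence converges locally uniformly to a finite convex $\psi$, and $\psi^*\le\liminf\chi_n^*$. Fatou's lemma, applied to the Fenchel gap and to $\Theta$, shows that $\psi$ is a potential and a minimizer.

We take variations as in \cite{Ga}. Let $\zeta$ be continuous with compact support. The function $(\psi+t\zeta)^{**}$ is a potential, lies below $\psi+t\zeta$, and has the same conjugate. Hence $t=0$ minimizes $\mathcal F(\psi+t\zeta)$.

If $\psi^*$ is differentiable at $x$, the convex function $\psi-\langle x,\cdot\rangle$ has the unique minimizer $\nabla\psi^*(x)$. Minimizers of its perturbation by $t\zeta$ therefore converge to this point as $t\to0$. It follows that $\partial_t(\psi+t\zeta)^*(x)|_{t=0}=-\zeta(\nabla\psi^*(x))$, with difference quotients bounded by $\sup|\zeta|$. Dominated convergence gives $\int\zeta\dd\pi_\psi=\int\zeta e^{(\psi-\psi_k)/\eta}\dd\nu$, which is \eqref{eq:bwd}.

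\emph{Uniqueness.} Let $\psi,\chi$ be two solutions and $v=\psi-\chi$. By \eqref{eq:FY}, $v(\nabla\psi^*(X))\le v(\nabla\chi^*(X))$, so $\pi_\psi(v>0)\le\pi_\chi(v>0)$. But $\pi_\psi=e^{v/\eta}\pi_\chi$ and $\pi_\chi>0$. Thus $v\le0$, and $v=0$ by symmetry.

\emph{Proof of \eqref{eq:sand}.} Put $h=(\psi_{k+1}-\psi_k)/\eta$ and $\ell=-h\circ\nabla\psi_{k+1}^*$. Since $\pi_{k+1}=e^h\nu$ has a density, $\nabla\psi_{k+1}(Z_{k+1})=X$ almost surely. Consequently $\rho_{k+1}=e^\ell\mu$. By \eqref{eq:FY},
\begin{equation}\label{eq:bdual}
\psi_{k+1}^*-\psi_k^*\le\eta\ell\quad\mu\text{-a.e.},\qquad
(\psi_k^*-\psi_{k+1}^*)(x)\le\eta h(y)\quad\text{for }x\in\partial\psi_k(y).
\end{equation}
The first inequality gives $B_{k+1}-B_k\le\eta\int h\dd\nu+\eta\int\ell\dd\mu=-\eta J_{k+1}$.

For the upper bound in \eqref{eq:sand}, assume $J_k<\infty$. The second inequality in \eqref{eq:bdual}, \eqref{eq:DV} and data processing give
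\[
\int(\psi_k^*-\psi_{k+1}^*)\dd\mu\le\eta\int h\dd\pi_k\le\eta KL(\pi_k|\nu)\le\eta KL(\mu|\rho_k).
\]
Since $\rho_k\ll\mu$, the two inequalities in \eqref{eq:bdual} give $-h\le\ell\circ\nabla\psi_k$ a.e. Hence, by \eqref{eq:DV},
\[
\int(\psi_k-\psi_{k+1})\dd\nu\le\eta\int\ell\dd\rho_k\le\eta KL(\rho_k|\mu).
\]
Adding the last two displays proves \eqref{eq:sand}.

\emph{Rates.} The regret bound and the geometric bound follow from \eqref{eq:sand} and the definition of $\kappa(\mu)$. For the middle bound, convexity of $s\mapsto s_+^2$ and \eqref{eq:bdual} give
\[
(u_{k+1})_+^2\le(u_k)_+^2+2\eta(u_{k+1})_+(e^h-1),\qquad
(w_{k+1})_+^2\le(w_k)_+^2+2\eta(w_{k+1})_+(e^\ell-1).
\]
Integrating and applying Lemma~\ref{lem:one}, we get $\cE(\psi_{k+1}|\ps)\le\cE(\psi_k|\ps)-2\eta B_{k+1}$. By \eqref{eq:sand}, both $B_k$ and $J_k$ are nonincreasing. Therefore $2\eta TB_T\le\cE(\psi_0|\ps)$ and $\eta TJ_{2T}\le B_T$, which together give the claim.
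\end{proof}

\end{document}
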